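\documentclass{article}
\usepackage[a4paper,margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Herm}{\mathbb{H}}
\newcommand{\dom}{\mathcal{D}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\fmax}{f_{\max}}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{On the Largest Eigenvalue of a Univariate Analytic Hermitian Family\\
at Local Maximizers: An Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Extending a result of Boyd and Balakrishnan, Mitchell and Overton showed that the largest
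eigenvalue of a Hermitian matrix depending analytically on one real variable has a Lipschitz
second derivative near each local maximizer. Their proof rests on Rellich's theorem. We give a
short self-contained proof that uses only linear algebra, calculus, and the analyticity of a
simple root of a polynomial. The idea is to write the family locally as a polynomial in a
commuting family whose eigenvalues do not cross. We also simplify their example showing that a
maximum of two $\Cc^3$ functions can have corners accumulating at an isolated maximizer, and we
extend it to $\Cc^\infty$ functions.
\end{abstract}

\section{Introduction}

Write $\Herm^n$ for the real vector space of complex Hermitian matrices of order $n$, and $\lmax$
for the largest eigenvalue. Given an open set $\dom\subseteq\R$, call a family
$H:\dom\to\Herm^n$ \emph{analytic} if its entries have convergent power series expansions about
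each point of $\dom$. Where eigenvalues of $H(t)$ cross, $\lmax\circ H$ may have a corner.
Nevertheless, near a local maximizer it is always $\Cc^2$ with Lipschitz second derivative,
whatever the multiplicities. Boyd and Balakrishnan \cite{BB90} proved this for the largest
singular value of a transfer matrix, in order to establish quadratic convergence of their
algorithm for the $\mathcal{H}_\infty$ norm. The general statement is Theorem~4.2 of Mitchell and
Overton \cite{MO22},\footnote{All references to statements and questions in \cite{MO22} are to the
preprint of August 2021.} who also describe its uses for the numerical radius and for passive systems.

The known proof has two steps. First, by a theorem of Rellich \cite{Rel37}, the eigenvalues can
be labeled so that they are analytic. Second, the branches that are largest to the left and to the
right of a maximizer agree there to second order. The second step takes a few lines, so the
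difficulty lies in the first, for which we know of three kinds of proof. The original one, on which
\cite{MO22} relies, expands the eigenvalues in Puiseux series and then rules out fractional
exponents \cite{Rel37,Kat82}. A more elementary one proceeds by induction on the degree of the
characteristic polynomial. It needs an analytic factorization lemma and bounds on the orders of
vanishing of the coefficients; see \cite[Theorem~5.1]{AKLM98} and \cite[section~2.2]{PRa23}.
The third proceeds by induction on the order of the matrix. It needs an analytic block
diagonalization, obtained from contour integrals of the resolvent \cite[Chapter~II]{Kat82} or from a
matrix version of Hensel's lemma \cite{PRo20}.

Our purpose is to prove the full theorem without any of these tools, and without induction. Among
the analytic Hermitian families that commute with $H$, we choose one, $K$, with the most distinct
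eigenvalues at the point of interest. An orthogonal projection shows that $H$ is a polynomial in
$K$ and that the eigenvalues of $K$ do not cross, so only simple roots ever have to be perturbed.
Besides basic linear algebra and calculus, we use two facts.
\begin{itemize}
\item[(F1)] An analytic scalar or matrix function that does not vanish identically near $0$ has
the form $t^kS(t)$, with $k\geq0$, $S$ analytic, and $S(0)\neq0$.
\item[(F2)] If the coefficients of a real polynomial $m_t(z)$ are analytic in $t$ and $z_0$ is a
simple real root of $m_0$, then near $0$ there is a real analytic function $\kappa$ with
$\kappa(0)=z_0$ and $m_t(\kappa(t))=0$.
\end{itemize}
The first is read off from the power series, and the second is the analytic implicit function
theorem for one scalar equation \cite[Chapter~2]{KP02}.

The whole proof consists of Section~\ref{sec:max} and Lemma~\ref{lem:branches}.
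Section~\ref{sec:example} is independent of it and treats the other principal result of \cite{MO22},
a counterexample for functions that are not analytic.

\section{Max functions near a local maximizer}
\label{sec:max}

Let $f_1,\ldots,f_d$ be real functions defined near $0$, and set $\fmax=\max(f_1,\ldots,f_d)$.
The following two lemmas are a condensed form of the argument in \cite{BB90} and
\cite[section~2]{MO22}.

\begin{lemma}
\label{lem:first}
If the $f_j$ are differentiable at $0$ and $0$ is a local maximizer of $\fmax$, then $\fmax'(0)$
exists and is zero.
\end{lemma}

\begin{proof}
Choose $j$ with $f_j(0)=\fmax(0)$. For $t$ near $0$,
\[
  f_j(t)-f_j(0)\leq \fmax(t)-\fmax(0)\leq 0.
\]
Thus $0$ is a local maximizer of $f_j$, so the left side is $o(|t|)$, and hence so is the middle.
\end{proof}

\begin{lemma}
\label{lem:second}
If the $f_j$ are analytic and $0$ is a local maximizer of $\fmax$, then $\fmax$ is $\Cc^2$ with
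Lipschitz second derivative near $0$.
\end{lemma}

\begin{proof}
By (F1), for small $\delta>0$ each difference $f_i-f_j$ has constant sign, possibly zero, on each
of $(0,\delta]$ and $[-\delta,0)$. So there are $a,b\in\{f_1,\ldots,f_d\}$ with $\fmax=a$ on
$[0,\delta]$ and $\fmax=b$ on $[-\delta,0]$. We have $a(0)=b(0)$, and $a'(0)=b'(0)$ by
Lemma~\ref{lem:first}. Therefore
\[
  \lim_{t\to0}\frac{a(t)-b(t)}{t^2}=\frac{a''(0)-b''(0)}{2}.
\]
The quotient is nonnegative for $t>0$ and nonpositive for $t<0$, so $a''(0)=b''(0)$. Hence $\fmax$
is $\Cc^2$. Its second derivative is Lipschitz on $[-\delta,0]$ and on $[0,\delta]$, and so on their union.
\end{proof}

\section{An example with $\Cc^\infty$ functions $f_j$ and corners accumulating at an isolated maximizer}
\label{sec:example}

Call a local maximizer \emph{isolated} if some neighborhood of it contains no other. Mitchell and
Overton showed that Lemma~\ref{lem:second} fails for $\Cc^3$ functions, even at an isolated
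maximizer, and they left the $\Cc^\infty$ case open \cite[Remark~3.3]{MO22}. Both cases are settled by
perturbing $-t^2$ with a classical flat oscillating function, which already occurs in Rellich's
example of discontinuous eigenvectors; see \cite[Example~2.7]{PRa23}.

\begin{theorem}
\label{thm:smooth}
Let $g(t)=e^{-1/t^2}\sin(1/t)$ for $t\neq0$, let $g(0)=0$, and define
\[
  f_1(t)=-t^2+g(t),\qquad f_2(t)=-t^2-g(t).
\]
Then $f_1$ and $f_2$ are $\Cc^\infty$ on $\R$, and $0$ is an isolated maximizer of $f_1$, $f_2$, and
$\fmax$. However, $\fmax$ is not differentiable at any of the points $\pm1/(k\pi)$, $k=1,2,\ldots$.
\end{theorem}

\begin{proof}
For $t\neq0$, every derivative of $g$ is $e^{-1/t^2}$ times a polynomial in $1/t$, $\sin(1/t)$, and
$\cos(1/t)$, and so is $o(|t|)$ as $t\to0$. Hence $g$ is $\Cc^\infty$, with all derivatives zero at
$0$, and $f_j'(t)=-2t+o(|t|)$. For small $\delta>0$, both $f_j$ therefore increase strictly on
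$[-\delta,0]$ and decrease strictly on $[0,\delta]$, and so does their maximum. Finally,
$\fmax(t)=-t^2+|g(t)|$, and each point $\pm1/(k\pi)$ is a simple zero of $g$.
\end{proof}

The original example, whose verification in \cite{MO22} relies on symbolic computation, can also be
handled by hand. Fix an integer $q\geq1$ and real numbers $s_k\neq1$ for $k\geq0$, and put $l_k=2^{-k}$ and
$t_k=\frac34l_k$. Let $p_k$ be the unique polynomial of degree at most $2q+3$ that matches $-t^2$ and
its first $q$ derivatives at $l_{k+1}$ and $l_k$ and satisfies $p_k(t_k)=-t_k^2$ and
$p_k'(t_k)=-2s_kt_k$. On $[-1,1]$, define
\begin{equation}
\label{eq:pieces}
  f_1(t)=\begin{cases}
    p_k(t) & \text{if } t\in[l_{k+1},l_k],\\
    -t^2   & \text{if } t\leq0,
  \end{cases}
  \qquad\qquad f_2(t)=f_1(-t).
\end{equation}

\begin{theorem}
\label{thm:pieces}
For the functions in \eqref{eq:pieces}:
\begin{itemize}
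\item[\textup{(i)}] $f_1$ is $\Cc^q$ on $[-1,1]$ if and only if $(s_k-1)2^{(q-2)k}\to0$;
\item[\textup{(ii)}] if $s_k\to1$, then $0$ is an isolated maximizer of $f_1$ and of $\fmax$;
\item[\textup{(iii)}] $\fmax$ is not differentiable at any $t_k$.
\end{itemize}
\end{theorem}

The proof is a scaling argument, given in Appendix~\ref{app:pieces}. The case $q=3$,
$s_k=1+2^{-2k}$ recovers Theorems~3.1 and~3.2 of \cite{MO22}. The conditions in (i) and (ii) also
hold for $s_k=1+2^{-(k+1)}$ when $q=1$, and for $s_k=1+2^{-(q-1)k}$ when $q\geq2$, which proves the
conjecture in \cite[Remark~3.3]{MO22}.

\section{Smoothness of extreme eigenvalues}
\label{sec:eigs}

We now prove the part of Rellich's theorem that we need.

\begin{lemma}
\label{lem:branches}
Let $H$ be an analytic family in $\Herm^n$ defined near $0\in\R$. There are real analytic functions
$\mu_1,\ldots,\mu_d$ such that, for all $t$ near $0$, the set of eigenvalues of $H(t)$ is
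$\{\mu_1(t),\ldots,\mu_d(t)\}$.
\end{lemma}

\begin{proof}
Consider all analytic families $K$ in $\Herm^n$, each defined on some interval about $0$, that satisfy
$K(t)H(t)=H(t)K(t)$; for instance, $H$ is one. Fix such a $K$ for which the number $d\leq n$ of
distinct eigenvalues of $K(0)$ is as large as possible.

The powers $I,K,\ldots,K^{d-1}$ are linearly independent at $t=0$. So for $t$ near $0$, their Gram
matrix in the real inner product $\langle A,B\rangle=\tr(AB)$ on $\Herm^n$ is invertible. Let $L$ be
either $H$ or $K^d$, and project it onto their span:
\begin{equation}
\label{eq:project}
  L(t)=\sum_{j=0}^{d-1}c_j(t)K(t)^j+R(t),\qquad
  \langle R(t),K(t)^j\rangle=0\quad(0\leq j<d).
\end{equation}
By Cramer's rule, the $c_j$ are real and analytic. Thus $R$ is analytic and, being a real polynomial
in $H$ and $K$, it is Hermitian and commutes with both.

We claim that $R=0$ near $0$. If not, write $R(t)=t^kS(t)$ with $S(0)\neq0$, using (F1). Then $S$
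too is Hermitian, commutes with $H$ and $K$, and is orthogonal to $I,K,\ldots,K^{d-1}$; at $t=0$
these properties follow by continuity. Diagonalize $K(0)$ and $S(0)$ simultaneously. If $S(0)$ were scalar
on every eigenspace of $K(0)$, Lagrange interpolation would put it in the span of
$I,K(0),\ldots,K(0)^{d-1}$, making it orthogonal to itself. So $S(0)$ has two distinct eigenvalues
on one of these eigenspaces. For small $\eps>0$, the matrix $K(0)+\eps S(0)$ then has more than $d$
distinct eigenvalues. Since $K+\eps S$ commutes with $H$, this contradicts the choice of $K$.

The two cases of \eqref{eq:project} now read
\[
  H(t)=h_t(K(t))\qquad\text{and}\qquad m_t(K(t))=0,
\]
where $h_t$ and $m_t$ are real polynomials with coefficients analytic in $t$, and $m_t$ is monic of
degree $d$. As the lower powers of $K(t)$ are independent, $m_t$ is its minimal polynomial, whose
roots are exactly its eigenvalues. In particular, $m_0$ has $d$ simple real roots. By (F2), they extend to
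analytic roots $\kappa_1(t),\ldots,\kappa_d(t)$, which remain distinct near $0$ and so are all the
roots of $m_t$. The eigenvalues of $H(t)$ are therefore $\mu_j(t)=h_t(\kappa_j(t))$.
\end{proof}

\begin{theorem}[{\cite[Theorem~4.2]{MO22}}]
\label{thm:main}
Let $\dom\subseteq\R$ be open and let $H:\dom\to\Herm^n$ be analytic. Every local maximizer of
$\lmax\circ H$ has a neighborhood on which $\lmax\circ H$ is $\Cc^2$ with Lipschitz second derivative.
\end{theorem}

\begin{proof}
Translate the maximizer to $0$. By Lemma~\ref{lem:branches},
$\lmax\circ H=\max(\mu_1,\ldots,\mu_d)$ near $0$ with each $\mu_j$ analytic, so
Lemma~\ref{lem:second} applies.
\end{proof}

To see how $K$ removes a crossing, take
\[
  H(t)=\begin{bmatrix}t&t^2\\t^2&-t\end{bmatrix}
  \qquad\text{and}\qquad
  K(t)=\begin{bmatrix}1&t\\t&-1\end{bmatrix}.
\]
Here $h_t(z)=tz$ and $m_t(z)=z^2-1-t^2$. The eigenvalues $\pm\sqrt{1+t^2}$ of $K(t)$ stay apart, and
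those of $H(t)$ meet at $t=0$ only because $h_0$ takes the same value at $1$ and $-1$.

\begin{remark}
Two ingredients in the proof of Lemma~\ref{lem:branches} are borrowed. The inductive proofs also
divide by a power of $t$ in order to split a multiple eigenvalue, after subtracting the mean of
the eigenvalues \cite{AKLM98,PRo20}; that subtraction corresponds to projecting onto $I$ alone.
The passage to $K+\eps S$ is the familiar device from the proof of the primitive element theorem.
What we have not seen elsewhere is the extremal choice of $K$ combined with \eqref{eq:project},
which makes it unnecessary to split the matrix or its characteristic polynomial.
\end{remark}

The consequences drawn in \cite[Corollaries~4.4 and~4.5]{MO22} follow by standard reductions.

\begin{corollary}
Let $\dom\subseteq\R$ be open, let $H:\dom\to\Herm^n$ and $A:\dom\to\C^{m\times n}$ be analytic,
and consider
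\begin{itemize}
\item[\textup{(i)}] the smallest eigenvalue of $H(t)$, near a local minimizer;
\item[\textup{(ii)}] the largest singular value of $A(t)$, near a local maximizer;
\item[\textup{(iii)}] the smallest singular value of $A(t)$, near a local minimizer where it is positive.
\end{itemize}
Each of these functions is $\Cc^2$ with Lipschitz second derivative there.
\end{corollary}

\begin{proof}
For (i) and (ii), use Theorem~\ref{thm:main} with the families $-H$ and
$\left[\begin{smallmatrix}0&A\\A^*&0\end{smallmatrix}\right]$. For (iii), use (i) with whichever of
$A^*A$ and $AA^*$ has order $\min(m,n)$, and compose with the square root, which is smooth on $(0,\infty)$.
\end{proof}

For $A=H$, parts (ii) and (iii) cover the spectral radius and the inner spectral radius.

\section{Concluding remarks}

Locally, a univariate analytic Hermitian family is a polynomial, with analytic coefficients, in a
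family whose eigenvalues do not cross. This reduces the smoothness of its largest eigenvalue at
maximizers to the perturbation of simple roots and a sign comparison. Our argument uses the
matrices themselves, so unlike the proofs in \cite{Rel37,AKLM98,PRa23}, it does not treat arbitrary
polynomials with only real roots; that generality is not needed for Theorem~\ref{thm:main}.
As Boyd and Balakrishnan observed, a third derivative need not exist: the largest eigenvalue of
$\diag(-t^2+t^3,-t^2-t^3)$ is $-t^2+|t|^3$. Nor can analyticity be weakened to $\Cc^\infty$, as
$\diag(f_1,f_2)$ shows for the functions of Theorem~\ref{thm:smooth}.

\appendix

\section{Proof of Theorem~\ref{thm:pieces}}
\label{app:pieces}

\begin{proof}
The polynomial
\[
  \varphi(u)=-\tfrac38(4u-3)\bigl(1-(4u-3)^2\bigr)^{q+1}
\]
has degree $2q+3$, has zeros of order $q+1$ at $\frac12$ and $1$, and satisfies
$\varphi(\frac34)=0$ and $\varphi'(\frac34)=-\frac32$. By uniqueness in Hermite interpolation,
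\[
  p_k(t)=-t^2+(s_k-1)\,l_k^2\,\varphi(t/l_k).
\]
The function $w(t)=f_1(t)+t^2$ vanishes on $[-1,0]$ and is $\Cc^q$ away from $0$. For $0\leq r\leq q$,
\begin{equation}
\label{eq:scale}
  \max_{[l_{k+1},\,l_k]}|w^{(r)}|=C_r\,|s_k-1|\,2^{(r-2)k},
  \qquad\text{where } C_r=\max_{[1/2,\,1]}|\varphi^{(r)}|>0.
\end{equation}

(i) If $w$ is $\Cc^q$, then $w^{(q)}(t)\to w^{(q)}(0)=0$ as $t\to0$, and \eqref{eq:scale} with $r=q$ gives
the stated condition. Conversely, that condition and \eqref{eq:scale} give $w^{(r)}(t)\to0$ as
$t\to0$ for every $r\leq q$. The mean value theorem, applied successively to $w,w',\ldots,w^{(q-1)}$,
then shows that each $w^{(r)}(0)$ exists and is zero, so $w$ is $\Cc^q$.

(ii) If $s_k\to1$, then \eqref{eq:scale} with $r=0$ shows that $w$ is continuous at $0$. With
$r=1$, it gives $|w'(t)|\leq2C_1|s_k-1|\,t$ on $[l_{k+1},l_k]$. Hence $f_j'(t)=-2t+o(|t|)$ for
$j=1,2$. Near $0$, the functions $f_1$, $f_2$, and $\fmax$ therefore increase strictly on the left and
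decrease strictly on the right.

(iii) For $t>0$ we have $\fmax(t)=-t^2+\max(w(t),0)$, and $t_k$ is a simple zero of $w$ because $s_k\neq1$.
\end{proof}

\end{document}
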